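\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=2.6cm]{geometry}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{defi}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\bX}{\mathbf X}
\newcommand{\bx}{\mathbf x}
\newcommand{\bz}{\mathbf z}
\newcommand{\bk}{\mathbf k}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\mtry}{m_{\mathrm{try}}}
\newcommand{\F}{\mathscr F}
\newcommand{\Net}{\mathscr N}
\newcommand{\ii}{\mathrm i}

\begin{document}

\begin{center}
{\Large\textbf{\textsf{Near-Minimax Rates for Neural Random Forests}}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
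\end{center}

\begin{abstract}
\noindent A neural random forest converts each CART tree of a forest into a sparse network with two hidden layers, and refits the weights by least squares. Biau, Scornet, and Welbl proved its consistency, without a rate, for uniform inputs and a certain class of regression functions. We show that, on this class and under a nondegeneracy condition, the clipped estimate converges at the rate $(\log^4n/n)^{2s/(2s+p)}$ when the regression function is a sum of $s$-H\"older functions of $p$ linear forms, for every $s>1$. This rate is minimax up to the logarithm, and neither the splitting rule nor the architecture is modified. We also extend the consistency theorem to general input distributions and larger trees, with no need for the activation functions to become sharp.
\end{abstract}

\section{Introduction}

Random forests \citep{Br01} average regression trees grown by the greedy CART rule \citep{BFOS84}. Because the partitions depend on the responses, their theory has developed slowly. Consistency is known for additive models \citep{SBV15,KT24} and for some larger classes \citep{EM22}. Polynomial rates have been obtained under a sufficient impurity decrease condition, with an exponent that depends on the constant in that condition \citep{CVFL22,MW23}. Under this condition and further structural assumptions, \citet{XCT26} prove near-minimax pointwise rates for H\"older exponents at most one. Forests that benefit from higher smoothness rely on other splitting rules \citep{MGS20,CKU23,ZJB24}. Moreover, honest piecewise constant trees suffer from the curse of dimensionality even in additive models \citep{TAY22}.

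Least squares neural networks, in contrast, exploit both high smoothness and low-dimensional structure, provided that a suitable architecture is fixed in advance \citep{BK19,SH20}. The neural random forests of \citet{BSW19} stand between the two families: the weights are fitted by least squares, but the architecture is read from CART trees. Their Theorem 4.1 states that the method is consistent when the input is uniform, the response is bounded, the regression function belongs to a class $\F$ recalled below, and the number $K_n$ of leaves and the slopes $\gamma_1,\gamma_2$ of the activations tend to infinity with
\begin{equation}\label{old}
\frac{K_n^6\log(\gamma_2K_n^5)}{n}\to0,\qquad K_n^2e^{-2\gamma_2}\to0,\qquad \frac{K_n^4\gamma_2^2\log\gamma_1}{\gamma_1}\to0 .
\end{equation}
The proof shows that each network can imitate its tree, so it cannot tell whether anything is gained by refitting. We know of no rate of convergence for the method.

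Our purpose is to prove that neural forests reach the rates of well-designed networks. Call a leaf \emph{complete} if every variable on which the regression function depends is cut somewhere above it. After refitting, the neuron of a complete leaf can act as an arbitrary oblique ridge unit on the whole input space, wherever the original cell was located. The risk is thus governed by two combinatorial features of the tree: its number of complete leaves, which controls the approximation error, and its height, which controls the number of weights. We show that CART produces at least of order $K_n/\log n$ complete leaves, and a height of order $\log n$.

Sections 2 and 3 describe the trees and the estimates. Section 4 contains the results. Theorem \ref{th1} strengthens the consistency theorem of \citet{BSW19}. Theorem \ref{th2}, our main result, gives near-minimax rates for every smoothness $s>1$. Theorem \ref{th3} covers every $s>0$ and general input distributions, once some redundant connections are deleted. The proofs of the intermediate propositions occupy Section 5.

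\section{Trees, gains, and networks}

We observe a sample $\mathscr D_n$ of $n$ independent copies $(\bX_i,Y_i)$ of a pair $(\bX,Y)\in[0,1]^d\times\R$, and estimate $r(\bx)=\E[Y|\bX=\bx]$. Throughout, $|Y|\le B$ for some $B\ge1$, and each coordinate $X^{(j)}$ has a continuous distribution function. We write $\mu$ for the law of $\bX$ and $\|\cdot\|$ for the norm of $L^2(\mu)$. The letters $c,C$ denote positive constants that do not depend on $n$ and may change from line to line. A \emph{box} is a product $A=I_1\times\dots\times I_d$ of subintervals of $[0,1]$, and $h_j(A)$ is the length of $I_j$.

\subsection{The trees}

Each tree uses $a_n\le n$ observations drawn without replacement. At a node that holds at least two of them, a uniformly random set of $\mtry$ directions is \emph{offered}, independently of everything else. The node is cut in an offered direction, midway between two consecutive points, so as to maximize the decrease $L_n(j,\alpha)$ in the empirical variance of the responses. Ties are broken by any fixed rule. Continuing until every node holds one point gives the \emph{full tree}. Almost surely, all its nodes have positive $\mu$-mass.

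The tree of the forest has $K=K_n\in\{2,\dots,a_n\}$ leaves. It is formed by the first $K-1$ cuts of the full tree, taken level by level as in \citet{SBV15}. In particular, it contains all the nodes of the full tree of depth at most $\log_2K$. The forest has $M$ trees, with independent randomizations $\Theta_1,\dots,\Theta_M$. The integers $d$, $M$, and $\mtry$ are fixed.

\subsection{The gain of a cut}

Let $A$ be a box with $\mu(A)>0$. The cut $(j,\alpha)$ divides it into $A_L=A\cap\{x^{(j)}<\alpha\}$ and $A_R=A\setminus A_L$. With $q=\mu(A_L)/\mu(A)$, the \emph{gain} of the cut is
\[
\Delta(A;j,\alpha)=q(1-q)\big(\E[r(\bX)|\bX\in A_R]-\E[r(\bX)|\bX\in A_L]\big)^2,
\]
or $0$ if $q\in\{0,1\}$. We set
\[
G(A)=\sup_{j,\alpha}\Delta(A;j,\alpha),\qquad V(A)=\operatorname{Var}[r(\bX)|\bX\in A],
\]
and call $j$ a \emph{best direction} of $A$ if $\sup_\alpha\Delta(A;j,\alpha)=G(A)$. Recall that
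\begin{equation}\label{anova}
V(A)-\Delta(A;j,\alpha)=qV(A_L)+(1-q)V(A_R).
\end{equation}
We write $G_f,V_f$ when $r$ is replaced by another function $f$. The map $f\mapsto G_f(A)^{1/2}$ is a seminorm, bounded by the oscillation of $f$ on $A$.

If $f(\bx)=\sum_jf_j(x^{(j)})$ has Lipschitz components, then
\begin{equation}\label{kt}
\begin{split}
V_f(A)&=\sum_j\int_{I_j}f_j'(\alpha)\operatorname{Cov}\big[f(\bX),\one_{X^{(j)}\ge\alpha}\,\big|\,\bX\in A\big]\,\mathrm d\alpha\\
&\le\frac12\,G_f(A)^{1/2}\sum_j\int_{I_j}|f_j'|,
\end{split}
\end{equation}
because the squared covariance is $q(1-q)$ times the gain. This inequality is due to \citet{KT24}.

\subsection{The network of a tree}

The network has one first-layer neuron for each inner node $u$, which sees only the direction $j_u$ cut at $u$, and one second-layer neuron for each leaf $L$. It computes
\[
f(\bx)=b_{\rm out}+\sum_Lw_L\tanh\Big(\gamma_2\Big[b_L+\sum_{u\to L}w_{uL}\tanh\big(\gamma_1(w_ux^{(j_u)}+b_u)\big)\Big]\Big),
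\]
where $\gamma_1>0$ and $\gamma_2\ge1$ may depend on $n$, and $u\to L$ means that $u$ is an ancestor of $L$. This is the architecture of \citet{BSW19}, and we use it unless otherwise stated. We also keep their constraint
\begin{equation}\label{budget}
\max_{u,L}|w_{uL}|+\max_L|b_L|+\sum_L|w_L|+|b_{\rm out}|\le C_0K,
\end{equation}
with a constant $C_0\ge B+1$ (their choice corresponds to $B+3/2$).

We shall occasionally consider a variant, the \emph{face wiring}. For each direction and each side (left or right), it connects $L$ only to the last ancestor at which the path to $L$ is cut in that direction and goes to that side. These ancestors, at most $2d$ in number, carry the faces of the box $L$. The other connections are not needed to represent the tree.

\section{Neural forests}

Let $\Net_m$ be the set of functions computed by the network of the $m$-th tree under \eqref{budget}, and let $J_n(f)=\frac1n\sum_{i=1}^n|Y_i-f(\bX_i)|^2$. Since an infimum need not be attained, minimization is understood up to an additive error $1/n$.

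\medskip\noindent{\bf Method 1: Independent training.} For each $m$, minimize $J_n$ over $\Net_m$. The estimate $r_{M,n}$ is the average of the $M$ minimizers.

\medskip\noindent{\bf Method 2: Joint training.} Place the hidden layers of the $M$ networks side by side with a common output neuron, and impose \eqref{budget} on the resulting network. The estimate $s_{M,n}$ minimizes $J_n$ over this class, which contains $\Net_1$.

\medskip
Let $T_\beta y=\max(-\beta,\min(y,\beta))$. The \emph{clipped} estimates $\bar r_{M,n}$ and $\bar s_{M,n}$ are obtained by applying $T_{B+1}$ to the output of each fitted network. Training is unaffected.

\section{Some theory}

\subsection{Consistency}

We begin with a version of the class $\F$ that makes sense for any input distribution.

\begin{defi}\label{defF}
We write $r\in\F(\mu)$ if, for every $\varepsilon>0$, there is $\delta>0$ such that each box $A$ with $\mu(A)>0$ and $V(A)\ge\varepsilon$ satisfies $G(A)\ge\delta$.
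\end{defi}

Sufficient impurity decrease is the much more specific requirement that $\delta$ be proportional to $\varepsilon$. By \eqref{kt}, additive Lipschitz functions belong to $\F(\mu)$ for every $\mu$.

A closed box is \emph{flat} if one of its sides is a point. The $j$-th \emph{marginal} of a continuous function on a closed box, flat or not, is the function of $x^{(j)}\in I_j$ obtained by averaging uniformly over the other sides. A \emph{line} in direction $j$ is a box with $I_j=[0,1]$ whose other sides are points.

\begin{pro}\label{pclass}
Let $\mu$ be uniform.
\begin{itemize}
\item[$(i)$] A continuous $r$ belongs to $\F(\mu)$ if and only if it is constant on every closed box, flat or not, on which all its marginals are constant.
\item[$(ii)$] Let $r$ be Lipschitz, and let $\varphi(\bx)=\sum_{j=1}^d\sum_{i=1}^{2d-1}c_{ji}(x^{(j)})^i$. For Lebesgue almost every $(c_{ji})$, the function $r+\varphi$ belongs to $\F(\mu)$ and is constant on no line.
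\end{itemize}
\end{pro}

The property in $(i)$ is the one that defines the class $\F$ of \citet{BSW19}. Flat boxes are not mentioned there, but Remark \ref{flat} shows that consistency can fail if they are left out. Statement $(ii)$ says that the property is generic. The density of a closely related class was suggested by \citet{EM22}.

\begin{theo}[{\bf Consistency}]\label{th1}
Assume that $r\in\F(\mu)$ or that $\mtry=1$. Let $K_n\to\infty$, $\gamma_1>0$, and $\gamma_2\ge1$.
\begin{itemize}
\item[$(i)$] If $K_n^4\log(n\gamma_2)/n\to0$, then $\E\|r_{M,n}-r\|^2\to0$ and $\E\|s_{M,n}-r\|^2\to0$.
\item[$(ii)$] If $K_n^2\log(n\gamma_2)/n\to0$, the same holds for $\bar r_{M,n}$ and $\bar s_{M,n}$.
\end{itemize}
With the face wiring, $K_n^4$ and $K_n^2$ may be replaced by $K_n^3$ and $K_n$.
\end{theo}

The first condition of \eqref{old} implies the condition in $(i)$, and the other two are not needed. For instance, $\gamma_1=\gamma_2=1$ is allowed.

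\subsection{Rates of convergence}

A function is $s$-H\"older if its derivatives of order $\lceil s\rceil-1$ exist and are H\"older continuous with exponent $s-\lceil s\rceil+1$ on compact sets.

\begin{defi}
For $s>0$ and an integer $p\ge1$, we write $r\in\mathscr H(s,p)$ if $r$ is a finite sum
\[
r(\bx)=\sum_{i=1}^Rg_i(\Pi_i\bx),\qquad\bx\in[0,1]^d,
\]
where the $\Pi_i$ are $p\times d$ matrices and the $g_i:\R^p\to\R$ are $s$-H\"older.
\end{defi}

The case $p=d$ contains all $s$-H\"older functions. Additive, single-index, and projection pursuit models correspond to $p=1$.

A direction is \emph{active} if $r$ depends on the corresponding variable, and $d_0$ is the number of active directions. For nonconstant $r$ we can always take $p\le d_0$. If $r$ is continuously differentiable, a point is \emph{nondegenerate} when $\partial_jr$ is nonzero there for all active $j$. We need one of the following conditions.
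\begin{itemize}
\item[(H1)] The function $r$ is constant on no line whose direction is active.
\item[(H2)] The law $\mu$ is uniform, $\mtry=d$, and $r$ has a nondegenerate point.
\end{itemize}
The parameter $\gamma_1>0$ remains arbitrary, and the others are chosen so that
\begin{equation}\label{tuning}
K_n=\Big\lceil(\log n)^2\Big(\frac{n}{\log^4n}\Big)^{\frac p{2s+p}}\Big\rceil,\qquad\sqrt n\le\gamma_2\le n^{O(1)},\qquad\liminf_n\frac{a_n}n>0.
\end{equation}

\begin{theo}[{\bf Rates}]\label{th2}
Assume that $\mu$ has a density bounded away from $0$ and $\infty$ on $[0,1]^d$, and that $r\in\F(\mu)\cap\mathscr H(s,p)$ with $s>1$ and $1\le p\le d_0$. Assume {\rm(H1)} or {\rm(H2)}. Then, under \eqref{tuning} and for all large $n$,
\begin{equation}\label{rate}
\E\|\bar r_{M,n}-r\|^2+\E\|\bar s_{M,n}-r\|^2\le C\Big(\frac{\log^4n}n\Big)^{\frac{2s}{2s+p}}.
\end{equation}
For the unclipped estimates $\hat r\in\{r_{M,n},s_{M,n}\}$, the same bound holds for the truncated risk $\E\min\big(1,|\hat r(\bX)-r(\bX)|^2\big)$.
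\end{theo}

Every nonconstant additive function with $s$-H\"older components, $s>1$, belongs to $\F(\mu)$ and satisfies (H1). It is therefore estimated at the univariate rate $n^{-2s/(2s+1)}$, up to logarithms, whatever $d$ and $\mtry$. For uniform $\mu$, the theorem also applies to nonconstant products of nonvanishing smooth univariate functions, by (H1), and to all nonconstant analytic functions of $\F(\mu)$ when $\mtry=d$, by (H2). Finally, for uniform $\mu$, $s>1$, $p\le d$, and \emph{any} $r\in\mathscr H(s,p)$, it applies to almost every perturbation $r+\varphi$ of Proposition \ref{pclass}.

\begin{rem}[Optimality]
The exponent in \eqref{rate} is the minimax exponent of \citet{St82}, and our assumptions do not make the problem easier. Take $\mu$ uniform, $Y\in\{-1,1\}$, and $r(\bx)=\frac1{2p}\sum_{j\le p}x^{(j)}+g(x^{(1)},\dots,x^{(p)})$, where $g$ ranges over a small ball of $s$-H\"older functions. Then $\partial_jr\ge1/(4p)$ for $j\le p$, and median cuts give $G(A)\ge c\max_{j\le p}h_j(A)^2$ for all boxes. The constants in our proof are consequently uniform over this family. On the other hand, the ball contains all signed sums of order $b^{-p}$ disjoint bumps of width $b=n^{-1/(2s+p)}$ and height $cb^s$. Changing one sign changes the law of the sample by a bounded Kullback--Leibler divergence, so Assouad's lemma \citep[Chapter 2]{Ts09} bounds the minimax risk from below by $cb^{2s}=cn^{-2s/(2s+p)}$.
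\end{rem}

Differentiability and the density assumption serve to control the shape of the tree. With the face wiring its height is irrelevant, and only macroscopic boxes matter. Put
\[
\kappa=\inf\{G(A):\mu(A)>0,\ I_j=[0,1]\text{ for some active }j\}.
\]

\begin{theo}[{\bf Rates for the face wiring}]\label{th3}
Let $r\in\mathscr H(s,p)$ with $s>0$. Assume that $\kappa>0$ or that $\mtry=1$. Then, with the face wiring and under \eqref{tuning}, the conclusions of Theorem \ref{th2} hold.
\end{theo}

In particular, for $\mtry=1$ this variant is nearly minimax for all H\"older functions, with no assumption on $\mu$ beyond continuous marginal distributions.

\begin{rem}
Like the theorem of \citet{BSW19}, these results concern the minimizer of the empirical error, and say nothing about gradient descent. We do not know whether \eqref{rate} holds without clipping, or for $s\le1$ with the original architecture.
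\end{rem}

\subsection{Proof of Theorems \ref{th1}--\ref{th3}}

All the propositions below are valid for both wirings. Define
\[
\mathcal A_n=\E\Big[\inf_{f\in\Net_1}J_n(f)-J_n(r)\Big].
\]
The first proposition deals with the estimation error.

\begin{pro}\label{pest}
Let $\hat f$ be either the minimizer over $\Net_1$ or $s_{M,n}$. Let $P\ge K$, and let $\Omega$ be the event that each of the $M$ networks has at most $P$ connections between its hidden layers. For all $\beta\ge B$,
\[
\E\|T_\beta\hat f-r\|^2\le2\mathcal A_n+C\beta^2\Big(\frac{P\log(n\gamma_2)}n+\P(\Omega^c)\Big),
\]
where $C$ depends only on $d$, $M$, and $C_0$.
\end{pro}

A node is \emph{complete} if each active direction is cut by one of its strict ancestors. Let $N$ be the number of complete leaves of the first tree, and $H$ its height. The next three propositions turn complete leaves into approximation power, and then control $N$ and $H$.

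\begin{pro}\label{papp}
Let $r\in\mathscr H(s,p)$ and $\gamma_2\ge\sqrt n$. For each sufficiently large integer $N_1$ there is a nonrandom function $f$ that belongs to $\Net_1$ whenever $N\ge N_1$, and satisfies
\[
\sup_{[0,1]^d}|f-r|\le C\Big(\frac{\log N_1}{N_1}\Big)^{s/p}+Cn^{-\min(s,1)}.
\]
\end{pro}

\begin{pro}\label{pcount}
$(i)$ If $\mtry=1$, then $\P(N<cK)\le Ce^{-cK}$. This remains true if all $d$ directions are declared active.

$(ii)$ If $\kappa>0$, then $\P(N<cK/\log n)\le n^{-1}+Ce^{-cK/\log n}$.
\end{pro}

\begin{pro}\label{pheight}
Assume that $\mu$ has a density bounded away from $0$ and $\infty$, that $r\in\F(\mu)$ is nonconstant and continuously differentiable, and that {\rm(H1)} or {\rm(H2)} holds. Let $\liminf a_n/n>0$ and $K\le n^\theta$, where $0<\theta<d_0/(d_0+2)$. Then, for all large $n$,
\[
\P(H>C\log n)\le2/n.
\]
Moreover, $\kappa>0$ under {\rm(H1)}, and $\P(N<cK)\le1/n$ for all large $n$ under {\rm(H2)}.
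\end{pro}

The last proposition replaces the previous three when no smoothness is available.

\begin{pro}\label{pcons}
If $K\to\infty$, and if $r\in\F(\mu)$ or $\mtry=1$, then $\limsup_n\mathcal A_n\le0$.
\end{pro}

By convexity, the risk of Method 1 is at most that of a single network. It therefore suffices to study the two estimates $\hat f$ of Proposition \ref{pest}.

\paragraph{Consistency.} The event $\Omega$ is certain for $P=K^2$, or for $P=2dK$ with the face wiring. By \eqref{budget}, $T_\beta\hat f=\hat f$ when $\beta=C_0K$. Theorem \ref{th1} follows from Propositions \ref{pest} and \ref{pcons}, with $\beta=C_0K$ for $(i)$ and $\beta=B+1$ for $(ii)$.

\paragraph{Rates.} In Theorem \ref{th2} we have $p/(2s+p)<d_0/(d_0+2)$, so Proposition \ref{pheight} applies. A network has at most $KH$ connections between its hidden layers. Hence $\P(\Omega^c)\le2M/n$ for $P=CK\log n$. In Theorem \ref{th3}, $\Omega$ is certain for this $P$. In both theorems, Propositions \ref{pcount} and \ref{pheight} give $\P(N<N_1)\le C/n$ for $N_1=\lceil cK/\log n\rceil$, since $K$ grows polynomially.

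Let $f$ be the function of Proposition \ref{papp}. As $0\in\Net_1$, we have $\inf_{\Net_1}J_n\le J_n(f)+B^2\one_{N<N_1}$, and so $\mathcal A_n\le\|f-r\|^2+C/n$. Therefore
\[
\E\|T_{B+1}\hat f-r\|^2\le C\Big[\Big(\frac{\log^2n}K\Big)^{2s/p}+n^{-2\min(s,1)}+\frac{K\log^2n}n\Big],
\]
which is \eqref{rate} under \eqref{tuning}. The statement on the unclipped estimates follows from $\min(1,|\hat f-r|)\le|T_{B+1}\hat f-r|$ and, for Method 1, from the inequality $\min(1,|\frac1M\sum_me_m|^2)\le\sum_m\min(1,e_m^2)$. \qed

\section{Some technical results}

\subsection{Empirical and theoretical gains}

Fix one tree, write $a=a_n$, and let $\nu$ be the empirical measure of its subsample. For an integer $z\ge a$, put $\eta=(C_d\log z/a)^{1/2}$, where $C_d\ge1$ is a large constant depending on $d$. We take $z=n$, except in the proof of Proposition \ref{pcons}. A box is \emph{clear} if $\mu(A)G(A)\ge(40B\eta)^2$. The next lemma rests on a uniform bound for square roots of gains, of the kind used by \citet{XCT26}; we include a proof.

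\begin{lem}\label{lconc}
There is an event $\mathscr E$, determined by the subsample and of probability at least $1-1/z$, on which $|\sqrt{\nu(A)}-\sqrt{\mu(A)}|\le\eta$ for all boxes and the following holds. Whenever a node $A$ is cut and a best direction is offered, the gain $\Delta$ of the selected cut satisfies
\begin{equation}\label{select}
\sqrt\Delta\ge\sqrt{G(A)}-20B\eta/\sqrt{\mu(A)}.
\end{equation}
In particular, a clear node holds at least two points, and $\Delta\ge G(A)/4$ if a best direction is offered there.
\end{lem}

Note that a best direction is offered with conditional probability at least $1/d$.

\begin{proof}
Divide each axis into $a$ intervals of marginal probability $1/a$. This grid defines at most $(a+1)^{2d}$ boxes. For $W=1$ and $W=(Y+B)/(2B)$, Bernstein's inequality and a union bound give, with probability at least $1-1/z$,
\[
\big|\nu(W\one_A)-\E[W\one_{\bX\in A}]\big|\le C\Big(\sqrt{\mu(A)\log z/a}+\log z/a\Big)
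\]
for all of them. Any box lies between two grid boxes (the inner one possibly empty) whose masses differ by at most $2d/a$. Since $0\le W\le1$, the bound extends to all boxes with a larger $C$. Thus, for $C_d$ large enough,
\[
|\sqrt{\nu(A)}-\sqrt{\mu(A)}|\le\eta,\qquad|\nu(Y\one_A)-\mu(r\one_A)|\le B\eta(\sqrt{\mu(A)}+\eta).
\]
Set $u(A)=\mu(r\one_A)/\sqrt{\mu(A)}$ and $\hat u(A)=\nu(Y\one_A)/\sqrt{\nu(A)}$, with $0/0=0$. If $\sqrt{\mu(A)}\le2\eta$, then $|u(A)|+|\hat u(A)|\le5B\eta$. Otherwise,
\[
|\hat u(A)-u(A)|\le\frac{B\eta(\sqrt{\mu(A)}+\eta)}{\sqrt{\mu(A)}}+B\eta\frac{\sqrt{\nu(A)}}{\sqrt{\mu(A)}}\le3B\eta.
\]
For any cut of a node $A$, we have $\sqrt{\mu(A)\Delta(A;j,\alpha)}=|e\cdot(u(A_L),u(A_R))|$, where $e$ is the unit vector $(\sqrt{\mu(A_R)},-\sqrt{\mu(A_L)})/\sqrt{\mu(A)}$. The same formula with $\nu$, $\hat u$, and the corresponding $\hat e$ gives $\sqrt{\nu(A)L_n(j,\alpha)}$. In Euclidean norm, $|\hat e-e|\le2\sqrt2\eta/\sqrt{\mu(A)}$ and $|(u(A_L),u(A_R))|\le B\sqrt{\mu(A)}$. Hence
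\[
\big|\sqrt{\nu(A)L_n(j,\alpha)}-\sqrt{\mu(A)\Delta(A;j,\alpha)}\big|\le7\sqrt2B\eta\le10B\eta.
\]
Restricting cuts to midpoints does not change the maximum of $L_n$, so \eqref{select} follows. Lastly, $G(A)\le B^2$ shows that a clear node has $\sqrt{\nu(A)}\ge39\eta$, whence $a\nu(A)\ge2$.
\end{proof}

\subsection{Proof of Proposition \ref{pclass}}

$(i)$ For a closed box $A=\prod_j[a_j,b_j]$, define $r_A(\mathbf u)=r\big((a_j+(b_j-a_j)u^{(j)})_j\big)$ on the unit cube. If $A$ is not flat, $V(A)=V_{r_A}([0,1]^d)$ and $G(A)=G_{r_A}([0,1]^d)$. Since $r$ is uniformly continuous, these formulas extend $V$ and $G$ continuously to the compact set of all closed boxes. Clearly, $V(A)=0$ if and only if $r$ is constant on $A$. Also, $G(A)=0$ if and only if every centered marginal of $r_A$ has integral zero over each $[0,\alpha]$, that is, all the marginals are constant. If $G(A)=0$ implies $V(A)=0$, then $G$ is bounded away from zero on the compact set $\{V\ge\varepsilon\}$. Conversely, a box with $G(A)=0<V(A)$ is a limit of boxes of positive volume, and these violate Definition \ref{defF}.

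$(ii)$ Fix $j$ and rational numbers $0\le t_0<\dots<t_{2d-1}\le1$. Let $m_\vartheta$ be the $j$-th marginal of $r$, where $\vartheta\in[0,1]^{2d-2}$ lists the endpoints of the other sides. Let $\varphi_j(t)=\sum_ic_{ji}t^i$. If the $j$-th marginal of $r+\varphi$ takes the same value at all the $t_l$, then
\[
\big(\varphi_j(t_l)-\varphi_j(t_0)\big)_{l=1}^{2d-1}=\big(m_\vartheta(t_0)-m_\vartheta(t_l)\big)_{l=1}^{2d-1}.
\]
The right side is Lipschitz in $\vartheta$, so it ranges over a null subset of $\R^{2d-1}$. The left side is an invertible linear function of $(c_{ji})_i$. Take the countable union over $j$ and $(t_l)$. Outside a null set of coefficients, every closed box with $h_j(A)>0$ then has a nonconstant $j$-th marginal. Both claims follow. \qed

\begin{rem}\label{flat}
Let $\mu$ be uniform, $d=\mtry=3$, $a_n=n$, and
\[
r(\bx)=x^{(3)}+(x^{(1)}-\tfrac12)(x^{(2)}-\tfrac12).
\]
The third marginal is nonconstant on every box of positive volume, so the property in Proposition \ref{pclass}$(i)$ holds for these boxes. On $A=[0,1]^2\times I_3$, however, cuts in the first two directions have zero gain, whereas $\Delta(A;3,\alpha)=q(1-q)h_3(A)^2/4$. By Lemma \ref{lconc}, on $\mathscr E$ a clear node of this form is cut in direction 3 with $q(1-q)\ge1/16$. For fixed $K$, and hence for $K_n\to\infty$ slowly enough, all the cuts of the forest are thus in direction 3 with probability tending to one. The networks then depend only on $x^{(3)}$, and the lower limit of their risk is at least $1/144$.
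\end{rem}

\subsection{Proof of Proposition \ref{pest}}

We use the following case of \citet[Theorem 11.4]{GKKW02}. If $Y$ and the functions of a nonrandom class $\mathscr G$ are bounded by $1$, then, for $t>0$,
\begin{equation}\label{gy}
\P\Big(\sup_{g\in\mathscr G}\big\{\|g-r\|^2-2(J_n(g)-J_n(r))\big\}>t\Big)\le14\,\mathcal C(t/80,\mathscr G)\,e^{-nt/5136}.
\end{equation}
Here $\mathcal C(\varepsilon,\mathscr G)$ is the supremum of the empirical $L^1$ covering numbers over all sets of $n$ points.

An architecture is determined by the shapes of the trees and the directions of their cuts, so there are at most $(4d)^{MK}$ of them. Let $\mathscr U$ be the nonrandom union of the joint classes over all the architectures allowed by $\Omega$. On $\Omega$, $\hat f\in\mathscr U$.

Fix an architecture. The functions $\tanh(wx^{(j)}+b)$, $w,b\in\R$, are monotone transforms of a two-dimensional vector space. Their covering number is thus at most $(C/\varepsilon)^C$ \citep[Theorems 9.4 and 9.5, Lemma 16.3]{GKKW02}. Replace each first-layer neuron by an element of such a cover, and round each of the at most $CP$ other parameters toward zero on a grid of mesh $\varepsilon$. By \eqref{budget}, and since $\tanh$ is bounded by 1 and 1-Lipschitz, the output changes by at most $C\gamma_2K^3\varepsilon$ in empirical $L^1$ norm. As $K\le n$, it follows that
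\[
\log\mathcal C\big(1/(80n),\mathscr U\big)\le CP\log(n\gamma_2).
\]
The same bound holds for $\{T_\beta f/\beta:f\in\mathscr U\}$. Apply \eqref{gy} to this class and to $Y/\beta$, and integrate. With $Z(g)=\|g-r\|^2-2(J_n(g)-J_n(r))$, this gives
\[
\E[Z(T_\beta\hat f)\one_\Omega]\le C\beta^2P\log(n\gamma_2)/n.
\]
On $\Omega^c$ we use $Z(T_\beta\hat f)\le12\beta^2$. To conclude, note that $J_n(T_\beta\hat f)\le J_n(\hat f)\le\inf_{\Net_1}J_n+1/n$. \qed

\subsection{Proof of Proposition \ref{papp}}

The order of approximation of smooth functions by one hidden layer is classical \citep{Mh96,Pe98,MM00}. Because of \eqref{budget}, we also need the sum of the absolute output weights to be smaller than the number of units. As in \citet{Pe98}, we first decompose the function into ridge functions, and then approximate each of them.

\begin{lem}\label{lridge}
Let $g:\R^p\to\R$ be $s$-H\"older and $2\pi$-periodic in each variable. For every integer $\lambda\ge3$ there is a function
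\[
\psi(\bz)=w_0+\sum_{l=1}^{N'}w_l\tanh\big(\lambda(\theta_l\cdot\bz-y_l)\big),\qquad\|\theta_l\|_\infty\le1,\quad|y_l|\le\pi,
\]
with $N'\le C\lambda^p\log\lambda$ and $\sum_{l=0}^{N'}|w_l|\le C\lambda^p$, such that $|\psi-g|\le C\lambda^{-s}$ on $\{\|\bz\|_1\le1\}$.
\end{lem}

\begin{proof}
We allow complex weights and take real parts at the end. Put $s'=\min(s,1)$.

\emph{Step 1: a trigonometric polynomial.} Let $\chi$ be a smooth even function, supported in $[-1,1]^p$ and equal to 1 near the origin. Let $S(\bz)=\sum_{\bk\in\mathbb Z^p}c_\bk e^{\ii\bk\cdot\bz}$, where $c_\bk$ is the Fourier coefficient of $g$ multiplied by $\chi(\bk/\lambda)$. Then $S$ is the convolution of $g$ with a Schwartz kernel at scale $1/\lambda$, whose integral is one and whose higher moments vanish. Taylor's formula gives $\|S-g\|_\infty\le C\lambda^{-s}$. Since the gradient of the kernel has integral zero, $\|\nabla S\|_\infty\le C\lambda^{1-s'}$. Using Parseval's identity for the second bound, we get
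\begin{equation}\label{coef}
\sum_\bk|c_\bk|\le C\lambda^p,\qquad\Big(\sum_\bk\|\bk\|_\infty^2|c_\bk|^2\Big)^{1/2}\le C\lambda^{1-s'}.
\end{equation}

\emph{Step 2: reduction to $O(\lambda^{p-1})$ directions.} For $1\le|t|\le\lambda$, let $\mathscr K_{j,t}$ be the set of $\bk$ whose first entry of largest modulus is the $j$-th, and equals $t$. It has at most $(2\lambda+1)^{p-1}$ elements. For $\bk\in\mathscr K_{j,t}$, put $\mathbf u=(k_i/t)_{i\ne j}\in[-1,1]^{p-1}$, so that
\[
e^{\ii\bk\cdot\bz}=e^{\ii tz_j}\prod_{i\ne j}e^{\ii tz_iu_i}.
\]
Interpolate each factor of the product, as a function of $u_i$, at the $4\lambda$ Chebyshev nodes. For $|z_i|\le1$, the error is at most $4(\lambda/2)^{4\lambda}/(4\lambda)!\le4e^{-4\lambda}$. Let $\Gamma$ be the product grid, which has $(4\lambda)^{p-1}$ points, and let $\ell_v$, $v\in\Gamma$, be its Lagrange polynomials. The Lebesgue constant of the Chebyshev nodes is logarithmic, so $\sum_v|\ell_v(\mathbf u)|\le C(\log\lambda)^{p-1}$. Let $\theta_{j,v}$ have $j$-th entry 1 and other entries $v$. Then
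\[
e^{\ii\bk\cdot\bz}=\sum_{v\in\Gamma}\ell_v(\mathbf u)e^{\ii t\theta_{j,v}\cdot\bz}+O(e^{-4\lambda}).
\]
(If $p=1$, the sum has one term and there is no error.) Summing over $\bk$ yields
\begin{equation}\label{ridge}
S(\bz)=c_{\mathbf 0}+\sum_{j,v}\sum_{1\le|t|\le\lambda}\alpha_{j,v,t}\,e^{\ii t\theta_{j,v}\cdot\bz}+O(\lambda^pe^{-4\lambda}),
\end{equation}
where
\begin{equation}\label{alpha}
\sum_v|\alpha_{j,v,t}|\le C(\log\lambda)^{p-1}\sum_{\bk\in\mathscr K_{j,t}}|c_\bk|.
\end{equation}

\emph{Step 3: one direction.} The function $\phi=\tanh'$ has Fourier transform $\hat\phi(\omega)=\pi\omega/\sinh(\pi\omega/2)$. This is bounded away from zero on $[-1,1]$, and is at most $Ce^{-|\omega|}$. Let $Q=2\lceil(s+p+2)\lambda\log\lambda\rceil$ and $y_l=2\pi l/Q$. By Poisson's summation formula,
\[
\frac{2\pi}Q\sum_{l\in\mathbb Z}e^{\ii ty_l}\lambda\phi(\lambda(y-y_l))=\sum_{b\in\mathbb Z}\hat\phi\Big(\frac{t+bQ}\lambda\Big)e^{\ii(t+bQ)y}.
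\]
Let $|t|\le\lambda$ and $|y|\le1$. The terms $b\ne0$ contribute $O(e^{-Q/\lambda})$. Since $\phi(u)\le4e^{-2|u|}$, the terms with $|y_l|\ge\pi$ contribute $O(e^{-4\lambda})$ in absolute value. Integrating from $0$ to $y$, we obtain
\[
e^{\ii ty}=C_t+\frac{2\pi\ii t}{Q\hat\phi(t/\lambda)}\sum_{l=-Q/2}^{Q/2-1}e^{\ii ty_l}\tanh(\lambda(y-y_l))+O(\lambda^{-s-p-1}),
\]
where $C_t$ does not depend on $y$. Insert this into \eqref{ridge}, with $y=\theta_{j,v}\cdot\bz\in[-1,1]$. The units do not depend on $t$, so the resulting function $\psi$ has $p(4\lambda)^{p-1}Q\le C\lambda^p\log\lambda$ of them. By \eqref{coef} and \eqref{alpha}, $\sum|\alpha_{j,v,t}|\le C\lambda^{p+1}$, and therefore $|\psi-g|\le C\lambda^{-s}$.

\emph{Step 4: the weights.} The unit $(j,v,l)$ has weight
\[
w_{j,v,l}=\frac{2\pi}Q\sum_t\frac{\ii t\alpha_{j,v,t}}{\hat\phi(t/\lambda)}e^{\ii ty_l}.
\]
As $Q>2\lambda$, the discrete Parseval identity and the Cauchy--Schwarz inequality give $\sum_l|w_{j,v,l}|\le C(\sum_tt^2|\alpha_{j,v,t}|^2)^{1/2}$. Apply the Cauchy--Schwarz inequality over $(j,v)$, then \eqref{alpha}, then the Cauchy--Schwarz inequality over $\mathscr K_{j,t}$:
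\begin{align*}
\sum_{j,v,l}|w_{j,v,l}|&\le C\lambda^{\frac{p-1}2}\Big(\sum_{j,t}t^2\Big(\sum_v|\alpha_{j,v,t}|\Big)^2\Big)^{1/2}\\
&\le C(\lambda\log\lambda)^{p-1}\Big(\sum_\bk\|\bk\|_\infty^2|c_\bk|^2\Big)^{1/2}\le C\lambda^{p-s'}(\log\lambda)^{p-1}\le C\lambda^p.
\end{align*}
Finally, $|w_0|\le|\psi(\mathbf 0)|+\sum|w_{j,v,l}|\le C\lambda^p$.
\end{proof}

We now prove the proposition. Setting the inactive columns of the $\Pi_i$ to zero does not change $r$. After rescaling, we may assume that $\|\Pi_i\bx\|_1\le1$ on the cube. Multiplying $g_i$ by a smooth cutoff and periodizing, we may also assume that it is $2\pi$-periodic. Apply Lemma \ref{lridge} to each $g_i$ with $\lambda=\lfloor c(N_1/\log N_1)^{1/p}\rfloor$. For $c$ small, the functions $\psi_i$ have at most $N_1$ units in total. Define
\[
\xi(\bx)=\big(\gamma_2\tanh(x^{(j)}/\gamma_2)\big)_{j\le d}\in[0,1]^d,\qquad f(\bx)=\sum_{i=1}^R\psi_i(\Pi_i\xi(\bx)).
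\]
Then $|f-r\circ\xi|\le C\lambda^{-s}$ and $\|\xi(\bx)-\bx\|_\infty\le\gamma_2^{-2}\le1/n$, which gives the announced error.

Suppose that $N\ge N_1$. Take $w_u=1/(\gamma_1\gamma_2)$ and $b_u=0$, so that neuron $u$ outputs $\xi(\bx)^{(j_u)}/\gamma_2$. Assign a separate complete leaf $L$ to each unit $\tanh(\lambda(\theta\cdot\Pi_i\xi-y))$. For each active $j$, the leaf is connected to some $u$ with $j_u=j$. Give one such connection the weight $\lambda(\Pi_i^\top\theta)_j\in[-\lambda,\lambda]$, and set $b_L=-\lambda y/\gamma_2$. Use the output weights of the $\psi_i$, and put all the remaining parameters to zero. The network computes $f$. The left side of \eqref{budget} is at most $C\lambda^p\le CK/\log N_1$, which is less than $K$ for $N_1$ large. \qed

\subsection{Proof of Proposition \ref{pcount}}

We may assume that some direction is active. We argue conditionally on the subsample, and on the event $\mathscr E$ in case $(ii)$. Call a node of the full tree \emph{heavy} if it holds at least $\Lambda$ points.

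\emph{Step 1: completion in a bounded number of levels.} We claim that, for a suitable $\Lambda$ and a constant $\ell$, a heavy incomplete node has a complete descendant at most $\ell$ levels below it with conditional probability at least $\pi_0=d^{-\ell}$. We then say that the node \emph{succeeds}.

In case $(i)$, take $\Lambda=2^d$ and $\ell=d$, and always move to the child with more points. The first $d$ nodes of this path are cut. With probability $d^{-d}$, the directions are $1,\dots,d$.

In case $(ii)$, an incomplete node $A$ has $G(A)\ge\kappa$. It is therefore clear if $\mu(A)\ge\mu_0:=(40B\eta)^2/\kappa$. If, moreover, a best direction is offered, the selected cut satisfies $\kappa/4\le\Delta\le4B^2q(1-q)$. Both children then have mass at least $q_0\mu(A)$, where $q_0=\kappa/(16B^2)$. By \eqref{anova}, one of them has variance at most $V(A)-\kappa/4$, and we move to this child. Since $V\le B^2$, such a step cannot be repeated $\ell=\lfloor4B^2/\kappa\rfloor+1$ times. So if we start with mass at least $\mu_0q_0^{-\ell}$, and a best direction is offered at each step, we reach a complete node within $\ell$ steps. By Lemma \ref{lconc}, heavy nodes have this mass when $\Lambda=C\log n$ with $C$ large enough.

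\emph{Step 2: many heavy incomplete nodes.} It suffices to show that the conditional probability of $\{N<cK/\Lambda\}$ is at most $Ce^{-cK/\Lambda}$. We may assume that $K/\Lambda$ exceeds a large constant. The root is then heavy, and $H>\ell+1$.

The tree with $K$ leaves contains all the nodes of the full tree of depth at most $H-1$. Its truncation at depth $H-1-\ell$ has at least $K/2^{\ell+1}$ leaves. If half of these are complete, then $N\ge K/2^{\ell+2}$. Otherwise, assign each incomplete leaf of the truncation to its last heavy ancestor (possibly itself), which is also incomplete. A node that is not heavy has fewer than $\Lambda$ leaves below it, so a heavy node receives at most $2\Lambda$ leaves. Consequently, for some residue class of depths modulo $\ell$, at least
\[
t=\big\lfloor K/(2^{\ell+3}\ell\Lambda)\big\rfloor
\]
heavy incomplete nodes belong to this class and have depth at most $H-1-\ell$.

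\emph{Step 3: many successes.} For each residue class, list the heavy incomplete nodes of the full tree level by level. The identity of an entry is determined by the offers at smaller depths. Its success is then determined by the offers in the first $\ell$ levels of its subtree, and these blocks of nodes are disjoint. Given the previous outcomes, each entry thus succeeds with probability at least $\pi_0$. By Chernoff's bound, outside an event of probability $\ell e^{-\pi_0t/8}$, every list with at least $t$ entries has at least $\pi_0t/2$ successes among the first $t$.

Consider the list found in Step 2. Within $\ell$ levels below each of these successes lies a complete node whose parent is incomplete. Such a node has depth at most $H-1$, so it belongs to the tree with $K$ leaves. Distinct successes give distinct nodes, since a node has only one ancestor in the residue class at distance $1,\dots,\ell$. None of these nodes is an ancestor of another, because completeness is inherited by descendants. Hence $N\ge\pi_0t/2$. \qed

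\subsection{Proof of Proposition \ref{pheight}}

The idea is that the cuts near a single nondegenerate point already produce $K$ leaves within $O(\log n)$ levels. Let $h(A)$ be the largest side of $A$ among the active directions.

\begin{lem}\label{llocal}
Under the assumptions of Proposition \ref{pheight}, there are a nondegenerate point $\bx_0$ and $\delta\in(0,1)$ such that
\begin{equation}\label{local}
G(A)\ge c\,h(A)^2
\end{equation}
for every box of positive mass that meets
\[
U_\delta=\{\bx\in[0,1]^d:|x^{(j)}-x_0^{(j)}|\le\delta\text{ for all active }j\}.
\]
Moreover, {\rm(H1)} implies $\kappa>0$.
\end{lem}

\begin{proof}
We first make an observation. Suppose that $r$ is nonconstant on each member of a compact family of closed boxes, flat or not. By the continuity noted in the proof of Proposition \ref{pclass}, the variances of $r$ under the uniform laws on these boxes are bounded away from zero. Since the density is bounded above and below, so is $V(A)$ for the members of positive mass. As $r\in\F(\mu)$, so is $G(A)$. Applied to the boxes with $I_j=[0,1]$ for some active $j$, this shows that (H1) implies $\kappa>0$.

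Next, (H1) provides a nondegenerate point. Let $S$ be a maximal set of directions such that the relatively open set $O=\{\bx:\partial_jr(\bx)\ne0\text{ for all }j\in S\}$ is nonempty. Suppose that an active $i$ is not in $S$. By maximality, $\partial_ir=0$ on $O$. Locally in $O$, the function $r$ does not depend on $x^{(i)}$, and thus neither does $\nabla r$. Take $\bx\in O$ and the line through $\bx$ in direction $i$. The points of this line at which the gradient equals $\nabla r(\bx)$ belong to $O$, so they form a set that is both closed and open in the line. Hence $\partial_ir=0$ on the whole line, contrary to (H1).

Let $\bx_0$ be nondegenerate and $f(\bx)=\nabla r(\bx_0)\cdot\bx$. The bounds on the density give $V_f(A)\ge ch(A)^2$, and \eqref{kt} gives $G_f(A)^{1/2}\ge c_1h(A)$ for all boxes of positive mass. Choose $\delta$ so that all the points of $U_{2\delta}$ are nondegenerate and satisfy $\|\nabla r-\nabla r(\bx_0)\|_1\le c_1/2$. If $A$ meets $U_\delta$ and $h(A)\le\delta$, the oscillation of $r-f$ on $A$ is at most $c_1h(A)/2$. The seminorm property then gives $G(A)^{1/2}\ge c_1h(A)/2$. The closed boxes that meet $U_\delta$ and have $h(A)\ge\delta$ form a compact family. Each contains a segment of positive length, in an active direction, through a nondegenerate point. The initial observation completes the proof of \eqref{local}.
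\end{proof}

From now on we work conditionally on a subsample in $\mathscr E$. Fix $\theta<\theta_1<\theta_2<d_0/(d_0+2)$ and put $\rho=n^{-\theta_2}$. Call a node \emph{good} if it meets $U_\delta$ and has mass at least $\rho$. Since $\mu(A)\le Ch(A)^{d_0}$, a good node satisfies $\mu(A)G(A)\ge c\rho^{1+2/d_0}$, and this bound is of larger order than $\eta^2$. For large $n$, good nodes are therefore clear. If a best direction is offered, \eqref{select} shows that the selected cut has
\begin{equation}\label{almost}
\Delta\ge(1-o(1))G(A)\ge ch(A)^2,
\end{equation}
uniformly over good nodes. But $r$ is Lipschitz, so $\Delta\le Cq(1-q)h(A)^2$. Hence $q(1-q)\ge q_1$ for a constant $q_1>0$.

\paragraph{The height.} Let $\Phi_k$ be the sum of $\mu(A)^2$ over the good nodes of depth $k$ in the full tree. The parent of a good node is good, and
\[
\mu(A_L)^2+\mu(A_R)^2=(1-2q(1-q))\mu(A)^2.
\]
Thus $\E\Phi_k\le(1-2q_1/d)^k$. Since $\Phi_k>0$ implies $\Phi_k\ge\rho^2$, Markov's inequality gives $\P(\Phi_k>0)\le1/n$ for $k=\lceil C\log n\rceil$. Suppose that $\Phi_k=0$. Good nodes are always cut, so no leaf of the full tree truncated at depth $k$ is good. These leaves cover $U_\delta$, and their number is therefore at least $\mu(U_\delta)/\rho\ge K$. As the tree is grown level by level, $H\le k$. Adding $\P(\mathscr E^c)\le1/n$ proves the first claim.

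\paragraph{Complete leaves under (H2).} All directions are now offered, so \eqref{almost} holds at every good node. Since $\mu$ is uniform, the gain of a cut in direction $j$ can be written
\begin{equation}\label{slope}
\Delta=\tfrac14q(1-q)h_j(A)^2\,\bar g^2,
\end{equation}
where $\bar g$ is a weighted average of $\partial_jr$ over $A$. To see this, map $A_L$ onto $A_R$ by the increasing affine map in direction $j$. The displacement is nonnegative and has mean $h_j(A)/2$.

By \eqref{almost} and \eqref{slope}, a good node is cut in an active direction $j$ with $h_j(A)\ge ch(A)$, and this side is multiplied by at most $1-q_1$. Fix $\delta'\in(0,\delta]$ and follow the nodes containing $\bx_0$. As long as they are good and $h(A)>\delta'$, each step shortens a side of length at least $c\delta'$ by a fixed factor. This can happen at most $\ell$ times, for a constant $\ell=\ell(\delta')$. Meanwhile the mass remains at least $q_1^\ell\ge\rho$, so the nodes do remain good. We reach a node $A_0\ni\bx_0$ of depth at most $\ell$ with $h(A_0)\le\delta'<1$. It is complete and contained in $U_\delta$.

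Given $\varepsilon>0$, choose $\delta'$ so that $\partial_jr/\partial_jr(\bx_0)\in[1-\varepsilon,1+\varepsilon]$ on $U_{\delta'}$ for all active $j$. At a good node inside $A_0$, compare the selected cut with the median cut in the same direction. By \eqref{almost} and \eqref{slope},
\[
4q(1-q)\ge(1-o(1))\Big(\frac{1-\varepsilon}{1+\varepsilon}\Big)^2.
\]
For $\varepsilon$ small and $n$ large, this forces $\min(q,1-q)\ge2^{-\theta_1/\theta}$. By induction, the nodes at most $\log_2K$ levels below $A_0$ have mass at least $q_1^\ell n^{-\theta_1}\ge\rho$. They are all good, and hence are all cut in the full tree. The tree with $K$ leaves contains every node of depth at most $\log_2K$, so $N\ge2^{\lfloor\log_2K\rfloor-\ell}\ge K/2^{\ell+1}$ as soon as $K\ge2^\ell$. (Here, as in all our asymptotic statements, $K=K_n\to\infty$.) \qed

\subsection{Proof of Proposition \ref{pcons}}

\paragraph{The case $\mtry=1$.} Declare all directions active, and fix $\varepsilon>0$. Networks with one hidden $\tanh$ layer are dense in the continuous functions on a cube \citep{Cy89}. Hence there is such a network $f$, in the variables $\tanh(x^{(1)}),\dots,\tanh(x^{(d)})$, with $\|f-r\|^2\le\varepsilon$. Let $N_1$ be its number of units. Take $w_u=1/\gamma_1$ and $b_u=0$, assign the units to complete leaves, and divide their inner parameters by $\gamma_2\ge1$. This shows that $f\in\Net_1$ if $N\ge N_1$ and $K$ is large. Thus $\mathcal A_n\le\varepsilon+B^2\P(N<N_1)$, and Proposition \ref{pcount}$(i)$ concludes.

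\paragraph{The case $r\in\F(\mu)$.} Let $\mathscr P_k$ be the partition given by the full tree truncated at depth $k$. Let $t_k$ equal $\E[r(\bX)|\bX\in A]$ on each $A\in\mathscr P_k$, and put
\[
v_k=\|t_k-r\|^2=\sum_{A\in\mathscr P_k}\mu(A)V(A).
\]
Fix $k$. For $K\ge2^k$, the function $t_k$ takes a constant value $c_L\in[-B,B]$ on each leaf $L$.

The first-layer parameters are unconstrained. We can thus let the output of each neuron converge pointwise to $1$ on the closed right side of its cut, and to $-1$ on the left side. Put $w=K/(2d)$. If $L$ has $\ell_L\le2d$ connections in the face wiring, give them the weights $\pm w$ according to the side on which $L$ lies. Give the other connections weight zero, and set $b_L=-w(\ell_L-1)$. In the limit, the input of this neuron is $w$ on $L$ and at most $-w$ elsewhere. Take $w_L=c_L/2$ and $b_{\rm out}=\sum_Lc_L/2$. The left side of \eqref{budget} is at most $(B+1)K$, and the limiting output is uniformly within $BKe^{-K/d}$ of $t_k$. So $\inf_{\Net_1}J_n\le J_n(t_k)+o(1)$, with a nonrandom remainder. Since $\mathscr P_k$ consists of at most $2^k$ boxes, the uniform law of large numbers over boxes yields
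\[
\mathcal A_n\le\E v_k+o(1).
\]

We bound $v_k$ by a telescoping argument, in the spirit of \citet{CVFL22} and \citet{KT24}. Use Lemma \ref{lconc} with $z=a_n\ge K$, so that $\eta\to0$ and $\P(\mathscr E)\to1$. Let $\E'$ be the expectation given a subsample in $\mathscr E$. Fix $\varepsilon>0$ and the corresponding $\delta$ of Definition \ref{defF}. For large $n$, the nodes with $V(A)\ge\varepsilon$ and $\mu(A)\ge\eta$ are clear. For $i<k$, their total mass in $\mathscr P_i$ is at least $(v_i-\varepsilon)/B^2-2^k\eta$, and $v_i\ge v_k$. By \eqref{anova},
\[
\E'[v_i-v_{i+1}]\ge\frac\delta{4d}\Big(\frac{\E'v_k-\varepsilon}{B^2}-2^k\eta\Big).
\]
Summing over $i<k$ and using $v_0\le B^2$, we obtain
\[
\limsup_n\mathcal A_n\le\limsup_n\E v_k\le\varepsilon+\frac{4dB^4}{\delta k}.
\]
Let $k\to\infty$, and then $\varepsilon\to0$. \qed

\begin{thebibliography}{99}

\bibitem[Bauer and Kohler(2019)]{BK19} B.~Bauer and M.~Kohler. On deep learning as a remedy for the curse of dimensionality in nonparametric regression. \emph{Ann. Statist.}, 47:2261--2285, 2019.

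\bibitem[Biau et~al.(2019)]{BSW19} G.~Biau, E.~Scornet, and J.~Welbl. Neural random forests. \emph{Sankhy\=a A}, 81:347--386, 2019. arXiv:1604.07143.

\bibitem[Breiman(2001)]{Br01} L.~Breiman. Random forests. \emph{Mach. Learn.}, 45:5--32, 2001.

\bibitem[Breiman et~al.(1984)]{BFOS84} L.~Breiman, J.~Friedman, R.~Olshen, and C.~Stone. \emph{Classification and Regression Trees}. Wadsworth, 1984.

\bibitem[Cattaneo et~al.(2023)]{CKU23} M.~Cattaneo, J.~Klusowski, and W.~Underwood. Inference with Mondrian random forests. arXiv:2310.09702, 2023.

\bibitem[Chi et~al.(2022)]{CVFL22} C.-M.~Chi, P.~Vossler, Y.~Fan, and J.~Lv. Asymptotic properties of high-dimensional random forests. \emph{Ann. Statist.}, 50:3415--3438, 2022.

\bibitem[Cybenko(1989)]{Cy89} G.~Cybenko. Approximation by superpositions of a sigmoidal function. \emph{Math. Control Signals Systems}, 2:303--314, 1989.

\bibitem[Elie-Dit-Cosaque and Maume-Deschamps(2022)]{EM22} K.~Elie-Dit-Cosaque and V.~Maume-Deschamps. Random forest estimation of conditional distribution functions and conditional quantiles. \emph{Electron. J. Stat.}, 16, 2022. arXiv:2006.06998.

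\bibitem[Gy\"orfi et~al.(2002)]{GKKW02} L.~Gy\"orfi, M.~Kohler, A.~Krzy\.zak, and H.~Walk. \emph{A Distribution-Free Theory of Nonparametric Regression}. Springer, 2002.

\bibitem[Klusowski and Tian(2024)]{KT24} J.~Klusowski and P.~Tian. Large scale prediction with decision trees. \emph{J. Amer. Statist. Assoc.}, 119:525--537, 2024.

\bibitem[Maiorov and Meir(2000)]{MM00} V.~Maiorov and R.~Meir. On the near optimality of the stochastic approximation of smooth functions by neural networks. \emph{Adv. Comput. Math.}, 13:79--103, 2000.

\bibitem[Mazumder and Wang(2023)]{MW23} R.~Mazumder and H.~Wang. On the convergence of CART under sufficient impurity decrease condition. \emph{NeurIPS}, 36, 2023. arXiv:2310.17114.

\bibitem[Mhaskar(1996)]{Mh96} H.~Mhaskar. Neural networks for optimal approximation of smooth and analytic functions. \emph{Neural Comput.}, 8:164--177, 1996.

\bibitem[Mourtada et~al.(2020)]{MGS20} J.~Mourtada, S.~Ga\"iffas, and E.~Scornet. Minimax optimal rates for Mondrian trees and forests. \emph{Ann. Statist.}, 48:2253--2276, 2020.

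\bibitem[Petrushev(1998)]{Pe98} P.~Petrushev. Approximation by ridge functions and neural networks. \emph{SIAM J. Math. Anal.}, 30:155--189, 1998.

\bibitem[Schmidt-Hieber(2020)]{SH20} J.~Schmidt-Hieber. Nonparametric regression using deep neural networks with ReLU activation function. \emph{Ann. Statist.}, 48:1875--1897, 2020.

\bibitem[Scornet et~al.(2015)]{SBV15} E.~Scornet, G.~Biau, and J.-P.~Vert. Consistency of random forests. \emph{Ann. Statist.}, 43:1716--1741, 2015.

\bibitem[Stone(1982)]{St82} C.~Stone. Optimal global rates of convergence for nonparametric regression. \emph{Ann. Statist.}, 10:1040--1053, 1982.

\bibitem[Tan et~al.(2022)]{TAY22} Y.~S.~Tan, A.~Agarwal, and B.~Yu. A cautionary tale on fitting decision trees to data from additive models: generalization lower bounds. \emph{AISTATS}, 2022.

\bibitem[Tsybakov(2009)]{Ts09} A.~Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

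\bibitem[Xu et~al.(2026)]{XCT26} Z.~Xu, Y.~Cai, and Y.~S.~Tan. On stopping rules and spatial adaptation for CART. arXiv:2608.15649, 2026.

\bibitem[Zhang et~al.(2024)]{ZJB24} Y.~Zhang, W.~Ji, and J.~Bradic. Adaptive split balancing for optimal random forest. arXiv:2402.11228, 2024.

\end{thebibliography}

\end{document}
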